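\documentclass[preprint, authoryear, 12pt]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\ee}{\mathbb E}
\newcommand{\rr}{\mathbb R}
\newcommand{\zz}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\begin{document}
\begin{frontmatter}

\title{On the integrated squared error of histogram and wavelet density estimators with data-driven resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far least squares cross-validation is from minimizing the integrated squared error (ISE) of a histogram or a linear wavelet density estimator. The resolution is chosen from $\{1,\dots,n\}$, the scaling function has compact support and bounded variation, and the density is smooth with at least quadratically decaying tails. The answer differs in kind from that of Hall and Marron for convolution kernels. The cross-validated and the ISE-optimal resolutions are asymptotically independent and normal; for histograms their relative fluctuations have order $n^{-1/12}(\log n)^{-1/4}$. The corresponding errors obey laws of the single logarithm. In probability, they lie on opposite sides of the minimal mean ISE, at explicit multiples of $n^{-1}\sqrt{p_n\log p_n}$, where $p_n$ is the asymptotically optimal resolution. Almost sure laws hold with different constants. Finally, the estimator closest to an oversmoothed kernel estimate has exactly the ISE-optimal resolution with probability tending to one.
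\end{abstract}

\end{frontmatter}

\section{Introduction}

Suppose that $X,X_1,X_2,\dots$ are independent real random variables, each with density $f$. For a compactly supported scaling function $\phi$ and a positive integer $p$, put
\begin{equation}
K(x,y)=\sum_{k\in\zz}\phi(x-k)\phi(y-k),\qquad K_p(x,y)=pK(px,py).
\end{equation}
The operator with kernel $K_p$, also written $K_p$, is an orthogonal projection of $L_2(\rr)$. The estimator with resolution $p$ and its integrated squared error are
\begin{equation}
f_{n,p}(x)=\frac1n\sum_{i=1}^nK_p(x,X_i),\qquad I_n(p)=\|f_{n,p}-f\|_2^2 .
\end{equation}
For $p=2^j$ this is the usual linear wavelet estimator. Powers of two are too sparse to minimize the risk even to first order, which is the reason for admitting other values (see Hall and Patil, 1995; Hall and Nason, 1997). For $\phi=1_{[0,1)}$ we get the histogram with $p$ bins per unit length.

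When the smoothing parameter is not random, the fluctuations of the integrated squared error are well understood. Hall (1984) and Gin\'e and Mason (2004) proved the central limit theorem (CLT) and the law of the iterated logarithm (LIL) for convolution kernels. Zhang and Zheng (1999) and Lu (2012) did the same for wavelets with dyadic resolution. In practice, however, the data choose $p$. One would like to use a minimizer $p_n^*$ of $I_n(p)$. The standard substitute (Rudemo, 1982; Bowman, 1984) is a minimizer $\hat p_n$ of
\begin{equation}
CV_n(p)=\|f_{n,p}\|_2^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_p(X_i,X_j).
\end{equation}
All minima over $p$ are taken over $\{1,\dots,n\}$, and ties go to the smallest value. We ask how close $\hat p_n$ is to $p_n^*$, how $I_n(\hat p_n)$ behaves, and whether another rule can do better.

For smooth second order convolution kernels these questions were answered by Hall and Marron (1987a,b). The cross-validated and the ISE-optimal bandwidths have a relative difference of order $n^{-1/10}$, their errors differ by $O_P(1/n)$, and in a minimax sense no rule improves on these orders. The two bandwidths are negatively correlated (see Hall and Johnstone, 1992).

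Less is known for projection kernels. First order optimality of cross-validation was proved for histograms by Stone (1985); for wavelets see Hall and Penev (2001). The oracle inequalities of Birg\'e and Massart (1997), Celisse (2014) and Arlot and Lerasle (2016) bound the excess error from above. The last of these papers also computes the variance of the increments of the criterion and uses it heuristically to describe the selected model. For nested trigonometric models, Maillard (2021) approximates cross-validation criteria locally by a time-changed Brownian motion with drift. As far as we know, neither the limit law of $\hat p_n$ nor the exact order of $I_n(\hat p_n)-I_n(p_n^*)$ has been found before, even for histograms.

We work under two conditions.

\smallskip
\noindent (S): $\phi$ is the scaling function of an orthonormal multiresolution analysis. It is right continuous, compactly supported and of bounded variation, and $\int\phi=1$.

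\smallskip
\noindent The Haar function and the continuously differentiable Daubechies functions are examples. Under (S), $\int K(x,y)dy=\sum_k\phi(x-k)=1$ (see H\"ardle et al., 1998). Let $r$ be the least integer $i\ge1$ for which the periodic function
\[
e_i(x)=\frac1{i!}\int K(x,y)(y-x)^i\,dy
\]
is not identically zero. It exists, because finitely many translates of $\phi$ cannot reproduce all polynomials on $[0,1]$. Write $e=e_r$ and $B=\int_0^1e^2$.

\smallskip
\noindent (f): $f$ has $r+1$ continuous derivatives, and $|f^{(i)}(x)|\le C_0/(1+x^2)$ for $0\le i\le r+1$ and all $x$.

\smallskip
With $\bar K(t)=\int\phi(x)\phi(x+t)dx$, define
\begin{gather}
p_n=\bigl(2rB\|f^{(r)}\|_2^2\,n\bigr)^{1/(2r+1)},\qquad R_n=\min_p\ee I_n(p),\\
a^2=2\bigl(1-\|\bar K\|_2^2\bigr)\int f^2,\qquad
b^2=\frac2r\,\frac{\int (f^{(r)})^2f}{\int (f^{(r)})^2},\qquad s^2=a^2+b^2 .
\end{gather}
We shall see that $a,b>0$ and $nR_n=(1+\frac1{2r})p_n+O(1)$.

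\begin{theorem}\label{T1}
Assume (S) and (f), and set $w_n=(2r+1)^{-1/2}p_n^{3/4}(\frac32\log p_n)^{-1/4}$. Then
\begin{equation}
\Bigl(\frac{\hat p_n-p_n}{w_n},\frac{p_n^*-p_n}{w_n}\Bigr)\longrightarrow(\sqrt s\,\xi_1,\sqrt a\,\xi_2)
\end{equation}
in distribution, where $\xi_1,\xi_2$ are independent standard normal variables.
\end{theorem}

\begin{theorem}\label{T2}
Assume (S) and (f), and set $J_n(p)=n(I_n(p)-R_n)/\sqrt{p_n\log p_n}$.

(i) In probability,
\begin{equation}
J_n(\hat p_n)\to\sqrt{\tfrac32}\,\frac{a^2}{s},\qquad J_n(\lfloor p_n\rfloor)\to0,\qquad J_n(p_n^*)\to-\sqrt{\tfrac32}\,a .
\end{equation}

(ii) Almost surely,
\begin{gather}
\liminf_{n\to\infty}J_n(p_n^*)=-\sqrt2\,a,\qquad \limsup_{n\to\infty}J_n(p_n^*)=-\sqrt{\tfrac32}\,a,\label{as1}\\
\limsup_{n\to\infty}J_n(\hat p_n)=\sqrt{8a^2+2b^2}-\sqrt{\tfrac32}\,s,\label{as2}\\
\liminf_{n\to\infty}J_n(\hat p_n)\ge\frac{a(\sqrt3\,a-b)}{\sqrt2\,s},\quad\text{with equality if } b\le\sqrt3\,a.\label{as3}
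\end{gather}
\end{theorem}

Cross-validation therefore does worse than the nonrandom choice $\lfloor p_n\rfloor$ with probability tending to one. Moreover, in probability,
\begin{equation}\label{regret}
\sqrt{\frac{p_n}{\log p_n}}\Bigl(\frac{I_n(\hat p_n)}{I_n(p_n^*)}-1\Bigr)\to\frac{2r}{2r+1}\sqrt{\tfrac32}\;a\Bigl(1+\frac as\Bigr).
\end{equation}
The bound in \eqref{as3} exceeds $-a/\sqrt2$. So almost surely the left side of \eqref{regret} eventually stays between two positive constants, and $\hat p_n=p_n^*$ for only finitely many $n$. Nevertheless $p_n^*$ can be found.

\begin{theorem}\label{T3}
Assume (S) and (f). Let $G$ be a compactly supported probability density with $r$ continuous derivatives, let $m=m_n\asymp n^{1/(4r+2)}$, and put $\tilde f_n(x)=n^{-1}\sum_{i\le n}mG(m(x-X_i))$. If $\check p_n$ minimizes $D_n(p)=\|f_{n,p}-\tilde f_n\|_2^2$, then
\begin{equation}
\Pr\{\check p_n=p_n^*\}\to1 .
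\end{equation}
The convergence is uniform over the densities that satisfy (f) with a given $C_0$.
\end{theorem}

Thus the minimax obstruction of Hall and Marron (1987b) has no counterpart on these classes.

For the histogram, $r=1$, $p_n=(n\|f'\|_2^2/6)^{1/3}$ and $a^2=\frac23\int f^2$. The relative error of the cross-validated bin width has order $n^{-1/12}(\log n)^{-1/4}$, whereas a formal transfer of the kernel theory would give $p_n^{-1/2}\asymp n^{-1/6}$. If $f$ is normal, then $b^2/a^2=4/\sqrt3<3$, so almost surely $I_n(\hat p_n)>R_n$ for all large $n$. We do not identify the lower limit in \eqref{as3} when $b>\sqrt3a$, and we give no rates of convergence in the three theorems.

Some notation is needed to explain the mechanism. For a bounded kernel $H$ let
\[
\Pi H(x,y)=H(x,y)-\ee H(x,X)-\ee H(X,y)+\ee H(X_1,X_2),
\]
and, for a bounded function $g$, set
\begin{equation}
U_n(H)=\frac1n\sum_{1\le i\ne j\le n}\Pi H(X_i,X_j),\qquad L_n(g)=\sum_{i=1}^n\bigl(g(X_i)-\ee g(X)\bigr).
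\end{equation}
The bias is $\beta_p=K_pf-f$. We split the kernel into a convolution part and an oscillating part,
\begin{equation}
\bar K_p(x,y)=p\bar K(p(y-x)),\qquad K_p^\circ=K_p-\bar K_p,
\end{equation}
and use the first formula for real $p$ as well.

By orthogonality the bias does not contribute to the fluctuations of $I_n(p)$, as noted by Zhang and Zheng (1999) and Lu (2012). These fluctuations are essentially $U_n(\bar K_p)+U_n(K_p^\circ)$, divided by $n$. The first term varies slowly with $p$, and it is the only one of the two that a convolution kernel has. The second has a variance of the same order, but it decorrelates over steps in $p$ of order one. To show this we extend to pairs of resolutions the periodic averaging by which Lu computes the variance.

Up to logarithms, $p_n^{3/4}$ resolutions have a mean error within a few standard deviations of $R_n$. Selecting among them is therefore an extreme value problem. The term $U_n(K_p^\circ)$ enters $nI_n$ and $nCV_n$ with opposite signs, so cross-validation is attracted to resolutions whose error is unusually large. As $n$ grows, the window of competing values sweeps through order $p_n$ resolutions before the sample changes substantially. This accounts for the different almost sure constants.

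Section 2 contains the bias and covariance formulas. Section 3 reduces the three criteria to one two-dimensional process indexed by $p$, and Section 4 studies the extremes of that process. The theorems are proved in Section 5, and the lemmas of Section 2 in the appendix. The positive constants $c,C$ may change at each occurrence and never depend on $n$ or on the resolution. We write $\Phi$ for the standard normal distribution function and for the corresponding measure.

\section{Variance Computations}

Conditions (S) and (f) are in force from now on. The kernel $K$ is bounded and vanishes for $|x-y|>A$, for some $A$. Hence each of the kernels $H=K_p,\bar K_p,K_p^\circ$ satisfies
\begin{equation}\label{kb}
|H|\le Cp,\qquad \sup_x\ee|H(x,X)|\le C,\qquad |\Pi H-H|\le C .
\end{equation}

\begin{lemma}\label{bias}
If $g$ has $r$ continuous derivatives, then
\begin{equation}\label{jack}
\|K_pg-g\|_\nu\le Cp^{-r}\|g^{(r)}\|_\nu,\qquad \nu=1,\infty .
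\end{equation}
If $g$ has the smoothness and decay required in (f), then
\begin{gather}
K_pg(x)-g(x)=p^{-r}e(px)g^{(r)}(x)+O\bigl(p^{-r-1}(1+x^2)^{-1}\bigr),\label{b1}\\
\ip{\beta_p}{K_pg-g}=Bp^{-2r}\ip{f^{(r)}}{g^{(r)}}+O(p^{-2r-1}),\label{b2}
\end{gather}
with constants that depend on $g$ only through its decay constant. Also $\ee K_p(X,X)=p+O(1)$.
\end{lemma}

Put $M_n(p)=n\|\beta_p\|_2^2+p$ and $\mu_n=(1+\frac1{2r})p_n$.

\begin{corollary}\label{mean}
Uniformly in $p\ge1$ we have $M_n(p)\asymp p+np^{-2r}\ge cp_n$. For $p\asymp p_n$,
\begin{equation}\label{par}
M_n(p)=\mu_n+\frac{(2r+1)(p-p_n)^2}{2p_n}+O\Bigl(1+\frac{|p-p_n|^3}{p_n^2}\Bigr).
\end{equation}
If $1/p_n\le\delta\le1$ and $M_n(p)\le(1+\delta)\mu_n$, then $|p-p_n|\le C\sqrt\delta\,p_n$. Finally, $nR_n=\mu_n+O(1)$.
\end{corollary}

\begin{proof}
By \eqref{b2}, $\|\beta_p\|_2^2\asymp p^{-2r}$ for large $p$. This extends to all $p$, since the nesting of the multiresolution spaces gives $\|\beta_p\|_2\ge\|\beta_{2^jp}\|_2$. In particular $M_n(p)\le2\mu_n$ forces $p\asymp p_n$. In that range \eqref{b2} gives $M_n(p)=p_nh(p/p_n)+O(1)$, where $h(t)=t+t^{-2r}/(2r)$. The function $h$ has $h''>0$, $h'(1)=0$ and $h''(1)=2r+1$, which yields the next two claims. The last one follows because
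\[
n\ee I_n(p)=n\|\beta_p\|_2^2+\ee K_p(X,X)-\|K_pf\|_2^2=M_n(p)+O(1).\qedhere
\]
\end{proof}

Let $\cP_n$ be the set of integers in $[p_n/3,3p_n]$. The process that governs all our results is $Z_n(p)=(Z_{n,1}(p),Z_{n,2}(p))$, $p\in\cP_n$, where
\begin{equation}
Z_{n,1}(p)=\frac{U_n(K_p^\circ)}{\sqrt{\Var U_n(K_p^\circ)}},\qquad
Z_{n,2}(p)=\frac{L_n(\beta_p)}{\sqrt{\Var L_n(\beta_p)}} .
\end{equation}
A canonical $U$-statistic is uncorrelated with every linear statistic, so $\ee Z_{n,1}(p)Z_{n,2}(q)=0$ for all $p,q$.

\begin{lemma}\label{cov}
The constants $a$ and $b$ are positive, and for $p\in\cP_n$,
\begin{equation}\label{var}
\Var U_n(K_p^\circ)=a^2p+O(1),\qquad \Var\bigl(2L_n(\beta_p)\bigr)=b^2p_n(p_n/p)^{2r}+O(1).
\end{equation}
There is $\rho_*\in(a/s,1)$ such that, for large $n$, $i=1,2$, and $p,q\in\cP_n$ with $0<|p-q|\le cp_n$,
\begin{equation}\label{corr}
|\ee Z_{n,i}(p)Z_{n,i}(q)|\le\min\Bigl(\rho_*,\ \frac C{|p-q|}+\frac{C|p-q|}{p_n}\Bigr).
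\end{equation}
\end{lemma}

By the Cauchy--Schwarz inequality, the same bound holds for the correlation of $\ip{z}{Z_n(p)}$ and $\ip{z'}{Z_n(q)}$, for any unit vectors $z,z'\in\rr^2$.

\section{Tail Estimation}

For random variables $Y$ and positive numbers $y$ that depend on $n$ and on other indices, we write $Y\prec y$ if $\ee|Y|^\nu\le C_\nu y^\nu$ for every $\nu\ge2$, uniformly in the indices. Suppose that for each $n$ there are at most $n^C$ such pairs $(Y,y)$. Taking $\nu$ large shows that, for every $\varepsilon>0$,
\begin{equation}\label{union}
\Pr\{\max|Y|/y>n^\varepsilon\}=O(n^{-2}),\qquad \ee\max(|Y|/y)^3=O(n^\varepsilon).
\end{equation}

\begin{lemma}\label{mom}
Let $1\le p\le n$ and $0\le N\le n$. Suppose that $|H|\le\lambda p$, and that $\ee H^2(x,X)$ and $\ee H^2(X,x)$ are at most $\lambda^2p$ for all $x$. Then
\[
nU_n(H)-NU_N(H)\prec\lambda\sqrt{np(n-N)},\qquad L_n(g)-L_N(g)\prec\|g\|_\infty\sqrt{n-N},
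\]
where empty sums are zero. In particular $U_n(H)\prec\lambda\sqrt p$.
\end{lemma}

\begin{proof}
We may take $H$ symmetric. The kernel $\Pi H$ obeys the same hypotheses up to a constant. Bernstein's inequality, applied given $X_i$, shows that
\begin{equation}\label{md}
\sum_{j<i}\Pi H(X_i,X_j)\prec\lambda(\sqrt{np}+p)\le2\lambda\sqrt{np},\qquad i\le n.
\end{equation}
These sums are martingale differences in $i$. For martingale differences $Y_i$, the inequalities of Burkholder and Minkowski give $\|\sum Y_i\|_\nu^2\le C_\nu\sum\|Y_i\|_\nu^2$. Both claims follow.
\end{proof}

For $p\asymp p_n$, the kernel $\bar K_p-\bar K_{p_n}$ is bounded by $C|p-p_n|$, because $\bar K$ is Lipschitz, and it vanishes for $|x-y|>C/p_n$. Hence, with $T_n=p_n^{-1/2}U_n(\bar K_{p_n})$,
\begin{equation}\label{smooth}
T_n\prec1,\qquad p_n^{-1/2}U_n(\bar K_p)-T_n\prec|p-p_n|/p_n .
\end{equation}
Lemma \ref{mom}, \eqref{jack} and \eqref{var} also give $|Z_n(p)|\prec1$.

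\begin{lemma}\label{inc}
Let $0<\delta<1$. Almost surely, as $N\to\infty$,
\[
\max_{N\le n\le N+N^{1-\delta}}\Bigl(|T_n-T_N|+\max_{p\in\cP_N\cap\cP_n}|Z_n(p)-Z_N(p)|\Bigr)\to0 .
\]
\end{lemma}

\begin{proof}
Between $N$ and $n$, the number $p_n$ and all the normalizations change by factors $1+O(N^{-\delta})$. By Lemma \ref{mom} and \eqref{smooth}, each difference is $\prec N^{-\delta/2}$. Now use \eqref{union} and the Borel--Cantelli lemma.
\end{proof}

For $0<\eta\le1/20$ let $W_n$ be the set of integers $p$ with $|p-p_n|\le p_n^{3/4+\eta}$. Put
\[
v_1=(a,b)/s,\quad s_1=s,\qquad v_2=(-1,0),\quad s_2=a,
\]
and define
\begin{equation}
d_n(p)=\frac{(2r+1)(p-p_n)^2}{2p_n^{3/2}},\qquad S_{n,k}(p)=\ip{v_k}{Z_n(p)}-\frac{d_n(p)}{s_k},\quad k=1,2.
\end{equation}

\begin{proposition}\label{red}
Fix $\eta\in(0,1/20]$. Outside an event of probability $O(n^{-2})$, the minimizers $\hat p_n,p_n^*,\check p_n$ belong to $W_n$, and uniformly in $p\in W_n$,
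\begin{align}
np_n^{-1/2}\,(I_n(p)-R_n)&=T_n-aS_{n,2}(p)+O(p_n^{-1/10}),\label{r1}\\
np_n^{-1/2}\,CV_n(p)&=T_n'-sS_{n,1}(p)+O(p_n^{-1/10}),\label{r2}\\
np_n^{-1/2}\,D_n(p)&=T_n''-aS_{n,2}(p)+O(p_n^{-1/10}),\label{r3}
\end{align}
where the random variables $T_n',T_n''$ do not depend on $p$.
\end{proposition}

\begin{proof}
We first expand the criteria for all $1\le p\le n$. The symbol $c_n$ stands for any random term that is free of $p$.

Let $V=n^{-1}\sum_iK_p(X_i,X_i)$. By Lemmas \ref{bias} and \ref{mom}, $V-p\prec1+p/\sqrt n$. Since $K_p$ is an orthogonal projection, $I_n(p)=\|\beta_p\|_2^2+n^{-2}\sum_{i,j}\Pi K_p(X_i,X_j)$. Thus, by \eqref{kb},
\begin{equation}\label{g1}
nI_n(p)=M_n(p)+U_n(K_p)+E_1,\qquad E_1\prec1+p/\sqrt n .
\end{equation}
Next, $nCV_n(p)=V-(n+1)V'$, where
\[
V'=\frac1{n(n-1)}\sum_{i\ne j}K_p(X_i,X_j)=\|f\|_2^2-\|\beta_p\|_2^2+\frac2nL_n(f+\beta_p)+\frac{U_n(K_p)}{n-1}.
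\]
As $V'\prec1$, we obtain
\begin{equation}\label{g2}
nCV_n(p)=c_n+M_n(p)-U_n(K_p)-2L_n(\beta_p)+E_2,\qquad E_2\prec1+p/\sqrt n .
\end{equation}

For the third criterion let $\Delta=\tilde f_n-f$. Since $n\ip{f_{n,p}}{\Delta}=\sum_iK_p\Delta(X_i)$,
\[
nD_n(p)=c_n+nI_n(p)-2\sum_i(K_p\Delta-\Delta)(X_i).
\]
Write $g_m=\ee\tilde f_n-f$ and $G_y(x)=mG(m(x-y))$, and put
\[
\gamma_p=K_pg_m-g_m,\qquad Q(\cdot,y)=K_pG_y-G_y,\qquad h(y)=\ee Q(X,y).
\]
Every $g\in L_2$ satisfies $\ip f{K_pg-g}=-\ip{\beta_p}{K_pg-g}$. Therefore $h(y)=-\ip{\beta_p}{Q(\cdot,y)}$ and
\[
\sum_i(K_p\Delta-\Delta)(X_i)=-n\ip{\beta_p}{\gamma_p}+L_n(\gamma_p)+L_n(h)+\frac1n\sum_{i,j}\Pi Q(X_i,X_j).
\]
We have $\|g_m^{(r)}\|_\infty\le C/m$, so \eqref{jack} gives
\[
\|\gamma_p\|_\infty\le Cp^{-r}/m,\qquad \|h\|_\infty\le Cm^rp^{-2r},\qquad |Q|\le Cm^{r+1}p^{-r}.
\]
Recall that $m\asymp p_n^{1/2}$ and $\sqrt n\asymp p_n^{r+1/2}$. Apply Lemma \ref{mom}, treating $Q$ simply as a bounded kernel. The last three terms above are then $\prec(p_n/p)^r+(p_n/p)^{2r}\le CM_n(p)/p_n$. Hence
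\begin{equation}\label{g3}
nD_n(p)=c_n+nI_n(p)+2n\ip{\beta_p}{\gamma_p}+E_3,\qquad E_3\prec M_n(p)/p_n,
\end{equation}
and $n|\ip{\beta_p}{\gamma_p}|\le n\|\beta_p\|_1\|\gamma_p\|_\infty\le CM_n(p)/\sqrt{p_n}$.

Both $U_n(K_p)$ and $L_n(\beta_p)$ are $\prec\sqrt{M_n(p)}\le CM_n(p)/\sqrt{p_n}$. By \eqref{union}, outside an event of probability $O(n^{-2})$, each of the three criteria, multiplied by $n$, equals
\[
c_n+M_n(p)\bigl(1+O(n^\varepsilon p_n^{-1/2})\bigr)\quad\text{for all }p\le n .
\]
Compare a minimizer with $\lfloor p_n\rfloor$ and use Corollary \ref{mean}. The minimizer lies within $Cn^{\varepsilon/2}p_n^{3/4}$ of $p_n$, and hence in $W_n$ if $\varepsilon$ is small.

Now let $p\in W_n$. Then $E_1,E_2,E_3\prec1$, and the remainder in \eqref{par} is $O(p_n^{1/4+3\eta})=O(p_n^{2/5})$. By \eqref{var} and \eqref{smooth}, both
\[
p_n^{-1/2}U_n(K_p)-T_n-aZ_{n,1}(p)\quad\text{and}\quad 2p_n^{-1/2}L_n(\beta_p)-bZ_{n,2}(p)
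\]
are $\prec p_n^{-1/5}$. With \eqref{union} this proves \eqref{r1} and \eqref{r2}.

Finally, the functions $g_m$ have the smoothness and decay required in (f), uniformly in $m$. By \eqref{b2},
\[
n\ip{\beta_p}{\gamma_p}=nBp^{-2r}\ip{f^{(r)}}{g_m^{(r)}}+O(1).
\]
Over $W_n$ this varies by $O(1+p_n^{3/4+\eta}/m)=O(p_n^{3/10})$, which proves \eqref{r3}.
\end{proof}

The penalized criterion $-\|f_{n,p}\|_2^2+2p/n$ equals $CV_n(p)+2(p-V+V')/n$, so it also satisfies \eqref{g2}. Theorems \ref{T1} and \ref{T2} therefore apply to its minimizer as well.

\section{Moderate Deviations}

We need the behavior of $Z_n$ at heights of order
\[
\ell_n=\sqrt{\log p_n},
\]
for all $p$ at once. The first step is a Gaussian comparison. It combines Lindeberg's method with exponential smoothing of the maximum, as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). See Peccati and Turchi (2023) for min-max statistics, and Cai and Hu (2026) for maxima of canonical $U$-statistics. The version needed here has a short proof.

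\begin{proposition}\label{gauss}
Let $Y_{jk}=p_n^{-1/2}U_n(H_{jk})+n^{-1/2}L_n(g_{jk})$, where $(j,k)$ runs over at most $n^C$ pairs, the kernels are symmetric, and
\[
|H_{jk}|\le Cp_n,\qquad \sup_x\ee|H_{jk}(x,X)|\le C,\qquad |g_{jk}|\le C .
\]
Let $\Gamma$ be a centered Gaussian vector with the covariance of $Y$. Let $\Psi(y)=\max_j\min_k(y_{jk}+c_{jk})$, with arbitrary real $c_{jk}$. Then, for all $x$,
\[
\Pr\{\Psi(Y)\ge x\}\le\Pr\{\Psi(\Gamma)\ge x-1/\log n\}+Cp_n^{-1/4},
\]
and the same holds with $Y$ and $\Gamma$ interchanged.
\end{proposition}

\begin{proof}
The function $\lambda^{-1}\log\sum_ie^{\lambda y_i}$ of $N$ variables is within $\lambda^{-1}\log N$ of $\max_iy_i$. The absolute values of its partial derivatives of orders $1,2,3$ have sums at most $1,2\lambda,6\lambda^2$, respectively. Use it to smooth both the minimum and the maximum in $\Psi$, with $\lambda$ a large multiple of $(\log n)^2$, and compose the result with a smooth step function. We get a function $\Theta$ with
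\[
1\{\Psi\ge x\}\le\Theta\le1\{\Psi\ge x-1/\log n\}.
\]
By the chain rule, the absolute values of the second and third order partial derivatives of $\Theta$ sum to at most $C(\log n)^C$. It suffices to bound $|\ee\Theta(Y)-\ee\Theta(\Gamma)|$.

Denote pairs $(j,k)$ by $\alpha,\alpha'$. We have $Y=\sum_i\Delta_i$, with the martingale differences
\[
\Delta_{i,\alpha}=\frac2{n\sqrt{p_n}}\sum_{l<i}\Pi H_\alpha(X_i,X_l)+\frac{g_\alpha(X_i)-\ee g_\alpha(X)}{\sqrt n}.
\]
By \eqref{md}, $\Delta_{i,\alpha}\prec n^{-1/2}$. The conditional covariance $\Sigma_{i,\alpha\alpha'}=\ee(\Delta_{i,\alpha}\Delta_{i,\alpha'}\mid X_1,\dots,X_{i-1})$ is a constant plus
\[
\frac4{n^2p_n}\sum_{l,l'<i}F(X_l,X_{l'})+\frac2{n^{3/2}\sqrt{p_n}}\sum_{l<i}h(X_l),
\]
where
\begin{align*}
F(y,z)&=\ee[\Pi H_\alpha(X,y)\,\Pi H_{\alpha'}(X,z)],\\
h(y)&=\ee[\Pi H_\alpha(X,y)g_{\alpha'}(X)+\Pi H_{\alpha'}(X,y)g_\alpha(X)].
\end{align*}
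Here $\Pi F=F$, $|F|\le Cp_n$, $\ee|F(y,X)|+\ee|F(X,y)|\le C$ and $|h|\le C$. Applying Lemma \ref{mom} separately to the terms with $l\ne l'$, to those with $l=l'$, and to the last sum, we find
\[
\Sigma_{i,\alpha\alpha'}-\ee\Sigma_{i,\alpha\alpha'}\prec\frac{n\sqrt{p_n}+\sqrt n\,p_n}{n^2p_n}+\frac1{n\sqrt{p_n}}\le\frac C{n\sqrt{p_n}} .
\]

Write $\Gamma=\sum_i\Gamma_i$, where the $\Gamma_i$ are independent centered Gaussian vectors with covariances $\ee\Sigma_i$, independent of the sample. Exchange $\Delta_i$ for $\Gamma_i$ one at a time, expanding $\Theta$ about $\sum_{l<i}\Delta_l+\sum_{l>i}\Gamma_l$. The first order terms have mean zero. The total error is at most
\[
C(\log n)^C\sum_{i=1}^n\ee\Bigl(\max_{\alpha,\alpha'}|\Sigma_{i,\alpha\alpha'}-\ee\Sigma_{i,\alpha\alpha'}|+\max_\alpha|\Delta_{i,\alpha}|^3+\max_\alpha|\Gamma_{i,\alpha}|^3\Bigr).
\]
By \eqref{union} this is $O(n^\varepsilon p_n^{-1/2})$ for every $\varepsilon>0$.
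\end{proof}

The proposition applies to $T_n$, and to linear combinations of a bounded number of the $Z_{n,i}(p)$ with bounded coefficients. Below, $\zeta_n$ denotes a centered Gaussian process with the covariance of $Z_n$.

We use the normal comparison lemma in the following form (Leadbetter, Lindgren and Rootz\'en, 1983, Theorem 4.2.1). If $\xi_i$ are jointly Gaussian standard normal variables with correlations $|\rho_{ij}|\le\rho_*<1$ for $i\neq j$, then
\begin{equation}\label{berman}
\Bigl|\Pr\{\xi_i\le\tau_i\ \text{for all }i\}-\prod_i\Phi(\tau_i)\Bigr|\le C(\rho_*)\sum_{i<j}|\rho_{ij}|\exp\Bigl(-\frac{\tau_i^2+\tau_j^2}{2(1+|\rho_{ij}|)}\Bigr).
\end{equation}

Put $u=\sqrt{3/2}\,\ell_n$ and $t_k(p)=(p-p_n)/(\sqrt{s_k}\,w_n)$, so that
\begin{equation}\label{dt}
d_n(p)/s_k=t_k(p)^2/(2u).
\end{equation}
Define $u_k$ by $\sqrt{2\pi s_k}\,w_n(1-\Phi(u_k))=1$. Then $u_k/u\to1$ and $e^{-u_k^2/2}\asymp u/w_n$.

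\begin{proposition}\label{gumbel}
Let $A_1,\dots,A_N$ be a fixed partition of $\rr$ into nondegenerate intervals. The $2N$ variables
\[
u\Bigl(\max_{p\in W_n,\ t_k(p)\in A_i}S_{n,k}(p)-u_k\Bigr),\qquad k=1,2,\quad i\le N,
\]
converge jointly in law to independent variables with distribution functions $\exp(-\Phi(A_i)e^{-x})$. If $\kappa_n$ is the difference between the two largest of the values $S_{n,2}(p)$, $p\in W_n$, then
\begin{equation}\label{gap}
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Pr\{u\kappa_n\le\varepsilon\}=0 .
\end{equation}
\end{proposition}

\begin{proof}
The joint distribution function is the probability that a single maximum is nonpositive, and $\kappa_n=\max_p\min_{q\ne p}(S_{n,2}(p)-S_{n,2}(q))$. Since $u/\log n\to0$ and the limit laws are continuous, Proposition \ref{gauss} allows us to replace $Z_n$ by $\zeta_n$.

Fix real numbers $x_{ki}$. The level to be compared with $\ip{v_k}{\zeta_n(p)}$ is
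\[
\tau_k(p)=u_k+\bigl(x_{ki}+t_k(p)^2/2\bigr)/u\qquad\text{when }t_k(p)\in A_i .
\]
The ratio $(1-\Phi(u_k+y/u))/(1-\Phi(u_k))$ tends to $e^{-y}$ locally uniformly, and it is at most $Ce^{-y/2}$ when $y$ is bounded below. A Riemann sum therefore gives
\begin{equation}\label{int}
\sum_{p\in W_n,\ t_k(p)\in A_i}\bigl(1-\Phi(\tau_k(p))\bigr)\to\Phi(A_i)e^{-x_{ki}} .
\end{equation}
The terms tend to zero uniformly, so the product in \eqref{berman} has the required limit.

All the correlations involved are at most $\rho_*$ in absolute value. This follows from \eqref{corr} for different resolutions, and from $|\ip{v_1}{v_2}|=a/s$ for equal ones. Moreover, $e^{-\tau_k(p)^2/2}\le C(u/w_n)e^{-t_k(p)^2/4}$. So a pair $(k,p),(l,q)$ with correlation $\rho$ contributes at most
\[
C|\rho|\,(u/w_n)^{2/(1+|\rho|)}\,e^{-(t_k(p)^2+t_l(q)^2)/8}
\]
to \eqref{berman}. Choose $\delta>0$ with $1+\delta<2/(1+\rho_*)$. The pairs with $|p-q|\le w_n^\delta$ contribute $O(w_n^{1+\delta}(u/w_n)^{2/(1+\rho_*)})=o(1)$ in total. For the other pairs \eqref{corr} gives $|\rho|\le Cp_n^{-c}$, so they contribute $O(p_n^{-c}u^2)=o(1)$. This proves the first assertion.

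For \eqref{gap}, take $\Phi(A_i)=1/N$, fix $x$, and put $\lambda=e^{-x}/N$. Count the $p\in W_n$ with $t_2(p)\in A_i$ for which the rescaled value $u(S_{n,2}(p)-u_2)$ exceeds $x$. By \eqref{int} the mean of this count tends to $\lambda$, and the count is positive with probability tending to $1-e^{-\lambda}$. Hence the probability that one of the $N$ counts is at least two has upper limit at most $N(\lambda-1+e^{-\lambda})\le e^{-2x}/(2N)$.

Suppose that no count exceeds one, that the largest rescaled value exceeds $x+1$, and that the $N$ rescaled maxima are more than $\varepsilon$ apart, where $\varepsilon<1$. Then $u\kappa_n>\varepsilon$. Let $\varepsilon\to0$, then $N\to\infty$, and then $x\to-\infty$.
\end{proof}

The almost sure statements require less precision, but over all of $\cP_n$.

\begin{proposition}\label{rough}
For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold with probability $1-O(n^{-c})$.

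(i) $|T_n|\le\varepsilon\ell_n$, $\ \max_{\cP_n}|Z_n|\le(\sqrt2+\varepsilon)\ell_n$, and $\ \max_{W_n}|Z_n|\le(\sqrt{3/2+2\eta}+\varepsilon)\ell_n$.

(ii) For $k=1,2$, every subinterval of $[p_n/3,3p_n]$ of length $p_n^{3/4}$ contains an integer $p$ with $\ip{v_k}{Z_n(p)}\ge(\sqrt{3/2}-\varepsilon)\ell_n$.
\end{proposition}

\begin{proof}
Up to a factor as close to one as we wish, the norm on $\rr^2$ is a maximum of finitely many linear forms of norm one. So (i) follows from Proposition \ref{gauss}, the inequality $1-\Phi(x\ell_n)\le p_n^{-x^2/2}$ for $x\geq0$, and a union bound.

For (ii) we prove the following. Let $z$ be a unit vector and let $3/4\le\gamma<1$. For large $n$, every subinterval $E$ of $[p_n/3,3p_n]$ of length $p_n^\gamma$ satisfies
\begin{equation}\label{slep}
\Pr\Bigl\{\max_{p\in E\cap\zz}\ip z{\zeta_n(p)}\le(\sqrt{2\gamma}-\varepsilon)\ell_n\Bigr\}\le\exp(-p_n^c).
\end{equation}
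Pick $N\ge p_n^{\gamma-\delta}/3$ integers in $E$ that are at least $p_n^\delta$ apart. By \eqref{corr}, the correlations of the corresponding variables are at most $\rho=C(p_n^{-\delta}+p_n^{\gamma-1})$. By Slepian's inequality their maximum is stochastically larger than $\sqrt\rho\,\xi_0+\sqrt{1-\rho}\max_{1\le i\le N}\xi_i$, with independent standard normal $\xi_i$. The probability in \eqref{slep} is thus at most
\[
\Phi\bigl((\sqrt{2\gamma}-\varepsilon/2)\ell_n\bigr)^N+\exp\bigl(-\varepsilon^2\ell_n^2/(32\rho)\bigr).
\]
For small $\delta$ the first term is at most $\exp(-p_n^\delta/3)$, and \eqref{slep} follows.

The intervals in (ii) determine only $O(p_n)$ sets of integers. Take a union bound in \eqref{slep}, with $\gamma=3/4$ and $\varepsilon/2$ in place of $\varepsilon$. Then apply Proposition \ref{gauss} once, to $\max_E\min_{p\in E}(-\ip{v_k}{Z_n(p)})$.
\end{proof}

The next result provides an isolated peak of nearly maximal height in a prescribed direction.

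\begin{proposition}\label{peak}
Fix $k\in\{1,2\}$ and $\varepsilon\in(0,1)$. Let $z$ be a unit vector with $z_iv_{k,i}\ge0$ for $i=1,2$ and with $\ip z{v_k}>0$. If $\eta$ is small enough, then with probability tending to one there is an integer $p\in[p_n+p_n^{1-\eta},\,p_n+2p_n^{1-\eta}]$ such that
\begin{align}
|Z_n(p)-\sqrt2\,\ell_nz|&\le\varepsilon\ell_n,\label{p1}\\
\ip{v_k}{Z_n(q)}&\le\ip{v_k}{Z_n(p)}-1&&\text{for }0<|q-p|\le p_n^\eta,\label{p2}\\
\ip{v_k}{Z_n(q)}&\le(\sqrt{3/2}+\varepsilon)\ell_n&&\text{for }p_n^\eta<|q-p|\le3p_n^{3/4+\eta}.\label{p3}
\end{align}
\end{proposition}

\begin{proof}
Let $0<\varepsilon'\le\varepsilon$. Apply \eqref{slep} with $\gamma=1-\eta$ and a small tolerance, and transfer it to $Z_n$ by Proposition \ref{gauss}. Combine this with the bound on $|Z_n|$ in Proposition \ref{rough}(i). For all sufficiently small $\eta$, with probability tending to one, some $p$ in the stated interval satisfies \eqref{p1} with $\varepsilon'$ in place of $\varepsilon$. We show that, with probability tending to one, every such $p$ satisfies \eqref{p2} and \eqref{p3}.

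Put $\theta=\sqrt2\ip z{v_k}$ and $Y_{pq}=\sqrt2\ip z{Z_n(p)}+\lambda\ip{v_k}{Z_n(q)}$. We use the fact that a centered normal variable with variance at most $V$ exceeds $x\ell_n$ with probability at most $p_n^{-x+V/2}$.

First take $\lambda=(1-\rho_*)\theta$. If \eqref{p2} fails at $q$, then $Y_{pq}\ge(2+\lambda\theta-C\varepsilon')\ell_n$. The sign condition on $z$ and \eqref{corr} give $\Var Y_{pq}\le2+\lambda^2+2\lambda\rho_*\theta$. The corresponding Gaussian probability is at most $p_n^{-1-\lambda^2/2+C\varepsilon'}$, and there are $O(p_n^{1+\eta})$ such pairs.

Next take $\lambda=\sqrt{3/2}+\varepsilon$. If \eqref{p3} fails at $q$, then $Y_{pq}\ge(2+\lambda^2-C\varepsilon')\ell_n$, while $\Var Y_{pq}=2+\lambda^2+o(1)$. The Gaussian probability is at most $p_n^{-7/4-\varepsilon+C\varepsilon'}$, and there are $O(p_n^{7/4+\eta})$ such pairs.

Both union bounds tend to zero if $\varepsilon'$ and then $\eta$ are chosen small. Proposition \ref{gauss}, applied to $\max Y_{pq}$ in each of the two cases, completes the proof.
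\end{proof}

\section{Main Proofs}

\subsection{Theorem \ref{T1}}

\begin{proof}
Fix $x_1,x_2\in\rr$. Let $M_k^-$ and $M_k^+$ be the maxima of $S_{n,k}$ over the $p\in W_n$ with $t_k(p)\le x_k$ and with $t_k(p)>x_k$, respectively. By Proposition \ref{gumbel}, the four variables $u(M_k^\pm-u_k)$ have independent limits. Their distribution functions are $\exp(-\Phi(x_k)e^{-x})$ for the minus sign and $\exp(-(1-\Phi(x_k))e^{-x})$ for the plus sign. Of two such variables, the first is the larger with probability $\Phi(x_k)$, and ties have probability zero. The errors in \eqref{r1} and \eqref{r2} are $o(1/u)$. Hence
\begin{align*}
\Pr\{t_1(\hat p_n)\le x_1,\ t_2(p_n^*)\le x_2\}&=\Pr\{M_1^->M_1^+,\ M_2^->M_2^+\}+o(1)\\
&\to\Phi(x_1)\Phi(x_2).\qedhere
\end{align*}
\end{proof}

\subsection{Theorem \ref{T2}}

\begin{proof}
By the Borel--Cantelli lemma, the conclusions of Proposition \ref{red} hold almost surely for all large $n$. In particular, uniformly in $p\in W_n$,
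\begin{equation}\label{J}
J_n(p)=\frac{aZ_{n,1}(p)+d_n(p)+T_n}{\ell_n}+o(1)=\frac{T_n-aS_{n,2}(p)}{\ell_n}+o(1).
\end{equation}

\emph{Convergence in probability.} Since $T_n\prec1$ and $Z_{n,1}(\lfloor p_n\rfloor)\prec1$, we have $J_n(\lfloor p_n\rfloor)\to0$. By Propositions \ref{red} and \ref{gumbel}, both $S_{n,1}(\hat p_n)/\ell_n$ and $S_{n,2}(p_n^*)/\ell_n$ tend to $\sqrt{3/2}$. This gives the limit of $J_n(p_n^*)$.

Theorem \ref{T1} and \eqref{dt} show that $d_n(\hat p_n)\to0$, so $\ip{v_1}{Z_n(\hat p_n)}/\ell_n\to\sqrt{3/2}$. Since $\eta$ and $\varepsilon$ are arbitrary in Proposition \ref{rough}(i), we also have $|Z_n(\hat p_n)|/\ell_n\le\sqrt{3/2}+o_P(1)$. Therefore $Z_n(\hat p_n)/\ell_n\to\sqrt{3/2}\,v_1$, and \eqref{J} gives $J_n(\hat p_n)\to\sqrt{3/2}\,a^2/s$.

\emph{Bounds on the limit points.} Write $q_{n,1}=\hat p_n$ and $q_{n,2}=p_n^*$. Fix $\varepsilon$, take $c$ from Proposition \ref{rough}, and let $N_j=j^\nu$ with an integer $\nu>1/c$. Almost surely, the conclusions of that proposition hold at $N_j$ for all large $j$. Also $N_{j+1}-N_j\le N_j^{1-1/(2\nu)}$ for large $j$. By Lemma \ref{inc}, almost surely for all large $n$,
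\[
|T_n|\le2\varepsilon\ell_n,\qquad \max_{W_n}|Z_n|\le(\sqrt2+2\varepsilon)\ell_n,
\]
and for each $k$ some $p\in[p_n,p_n+p_n^{3/4}]$ has $\ip{v_k}{Z_n(p)}\ge(\sqrt{3/2}-2\varepsilon)\ell_n$. At such a $p$ we have $d_n(p)\le C$.

Now let $\varepsilon\to0$ along a sequence. Almost surely $T_n/\ell_n\to0$, the sequence $(Z_n(q_{n,k}),d_n(q_{n,k}))/\ell_n$ is bounded, and each of its limit points $(x,y)\in\rr^2\times\rr$ satisfies
\begin{equation}\label{cap}
|x|\le\sqrt2,\qquad 0\le y\le s_k\bigl(\ip{v_k}x-\sqrt{3/2}\bigr).
\end{equation}
By \eqref{J}, the limit points of $J_n(q_{n,k})$ are the corresponding numbers $ax_1+y$.

For $k=2$, \eqref{cap} gives $-\sqrt2\,a\le ax_1+y\le-\sqrt{3/2}\,a$. For $k=1$ it gives
\[
ax_1+y\le2ax_1+bx_2-\sqrt{3/2}\,s\le\sqrt{8a^2+2b^2}-\sqrt{3/2}\,s .
\]
For the lower bound when $k=1$, write $x=\alpha v_1+\alpha'(b,-a)/s$. Then $\alpha\ge\sqrt{3/2}$ and hence $|\alpha'|\le1/\sqrt2$. It follows that
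\[
ax_1+y\ge\frac{a(a\alpha+b\alpha')}s\ge\frac{a(\sqrt3\,a-b)}{\sqrt2\,s}.
\]

\emph{Attainment of the bounds.} By part (i), $-\sqrt{3/2}\,a$ is almost surely a limit point of $J_n(p_n^*)$. The other cases follow from one claim. Let $z$ be as in Proposition \ref{peak}, with $\theta=\sqrt2\ip z{v_k}>\sqrt{3/2}$, and let $0\le y<s_k(\theta-\sqrt{3/2})$. We claim that $\sqrt2\,az_1+y$ is almost surely a limit point of $J_n(q_{n,k})$.

Take $\varepsilon$ so small that $\theta-y/s_k-\varepsilon>\sqrt{3/2}+\varepsilon$, and take $\eta$ from Proposition \ref{peak}. The event described there has probability tending to one, so almost surely it occurs for infinitely many sample sizes $N$. For such an $N$, with peak at $p$, let $n$ be the largest integer with
\[
p_n\le p-\bigl(2y\ell_Np_N^{3/2}/(2r+1)\bigr)^{1/2}.
\]
Note that $p_{n+1}-p_n\to0$ and $p-p_N\asymp p_N^{1-\eta}$. So, for large $N$, we have $N\le n\le N+N^{1-\delta}$ with a fixed $\delta>0$. Moreover $p\in W_n$, $d_n(p)=(y+o(1))\ell_n$, and every $q\in W_n$ is within $3p_N^{3/4+\eta}$ of $p$. Lemma \ref{inc} is uniform in $n$, so it applies to this random $n$ and gives $Z_n=Z_N+o(1)$ on $W_n$.

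Let $q\in W_n$ with $q\ne p$. If $|q-p|\le p_N^\eta$, then $d_n(q)-d_n(p)=o(1)$, and \eqref{p2} gives $S_{n,k}(p)-S_{n,k}(q)\ge1-o(1)$. Otherwise \eqref{p1}, \eqref{p3} and the choice of $\varepsilon$ give $S_{n,k}(p)-S_{n,k}(q)\ge c\ell_n$. By Proposition \ref{red}, $q_{n,k}=p$. Thus \eqref{J} yields
\[
|J_n(q_{n,k})-\sqrt2\,az_1-y|\le a\varepsilon+o(1).
\]
Letting $\varepsilon\to0$ along a sequence proves the claim.

The choice $k=2$, $z=v_2$, $y=0$ completes the proof of \eqref{as1}. For \eqref{as2}, take $k=1$ and $z=(2a,b)/\sqrt{4a^2+b^2}$. The identity
\[
9(2a^2+b^2)^2-8(4a^2+b^2)(a^2+b^2)=(2a^2-b^2)^2
\]
shows that $\theta\ge4/3>\sqrt{3/2}$. As $y$ increases to $s(\theta-\sqrt{3/2})$, the number $\sqrt2\,az_1+y$ tends to the right side of \eqref{as2}.

Finally, let $b\le\sqrt3\,a$, so that $v_1=(\cos\vartheta,\sin\vartheta)$ with $0<\vartheta\le\pi/3$. Take $y=0$ and $z=(\cos\psi,\sin\psi)$, and let $\psi$ increase to $\vartheta+\pi/6$. These vectors have nonnegative coordinates and $\theta>\sqrt{3/2}$. The limit of $\sqrt2\,az_1$ is $\sqrt2\,a\cos(\vartheta+\pi/6)$, which is the right side of \eqref{as3}.
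\end{proof}

\subsection{Theorem \ref{T3}}

\begin{proof}
Suppose that the conclusions of Proposition \ref{red} hold and that $\kappa_n>Cp_n^{-1/10}$ for a large enough $C$. By \eqref{r1} and \eqref{r3}, both $p_n^*$ and $\check p_n$ then equal the maximizer of $S_{n,2}$ on $W_n$. Since $up_n^{-1/10}\to0$, \eqref{gap} shows that this happens with probability tending to one.

It remains to prove uniformity. Consider the densities that satisfy (f) with a given $C_0$. By the Arzel\`a--Ascoli theorem, their closure under uniform convergence of the derivatives of orders $0,\dots,r$ is compact. By dominated convergence it consists of densities, and $\|f^{(r)}\|_2$, $a$, $b$ and the numbers $\rho_i(d)$ of the appendix are continuous on it.

The proofs in the appendix that $\|f^{(r)}\|_2,a,b>0$ and that $|\rho_i(d)|<1$ for $d\ne0$ need only $r$ continuous derivatives. So these strict inequalities hold on the closure, and by compactness each holds with a uniform margin. The bound $|\rho_i(d)|\le C/|d|$ is then uniform as well. Consequently $\rho_*$ and all constants in Sections 2 and 3 and in Proposition \ref{gauss} can be chosen independently of $f$. The proof of Proposition \ref{gumbel} depends on $f$ only through these bounds. Hence the argument of the first paragraph remains valid when $f$ varies with $n$ inside the class, which is the asserted uniformity.
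\end{proof}

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{equation}{0}\setcounter{theorem}{0}
\section*{Appendix}

\begin{lemma}\label{avg}
Let $g$ have period one, with supremum norm and variation over a period at most $C$, and put $g^\star(y)=\int_0^1g(x)g(x+y)dx$. Let $\omega$ be continuously differentiable with $|\omega|+|\omega'|\le C/(1+x^2)$. Then, for positive integers $p,q$ and $d=q-p$,
\begin{gather}
\int g(px)\omega(x)dx=\int_0^1g\cdot\int\omega+O(1/p),\label{a1}\\
\int g(px)g(qx)\omega(x)dx=\int g^\star(xd)\,\omega(x)dx+O\bigl((1+|d|)/p\bigr).\label{a2}
\end{gather}
\end{lemma}

\begin{proof}
The function $g-\int_0^1g$ has a bounded primitive, so \eqref{a1} follows by integration by parts.

For \eqref{a2} we may assume $|d|\le p$. If $|\sigma(t)|\le\delta$, then
\begin{equation}\label{bv}
\int_0^1|g(t+y+\sigma(t))-g(t+y)|\,dt\le C\delta .
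\end{equation}
Indeed, the integrand is at most the variation of $g$ on $[t+y-\delta,t+y+\delta]$, and Fubini's theorem applies. In particular $g^\star$ is Lipschitz.

Let $x_k=k/p$. For $x=x_k+t/p$ with $0\le t\le1$, we have $g(px)g(qx)=g(t)g(t+x_kd+td/p)$. By \eqref{bv}, each of the two integrals in \eqref{a2}, restricted to $[x_k,x_{k+1}]$, equals
\[
\frac1p\,g^\star(x_kd)\,\omega(x_k)+O\Bigl(\frac{1+|d|}{p^2(1+x_k^2)}\Bigr).
\]
Summing over $k\in\zz$ gives \eqref{a2}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bias}]
Insert the Taylor expansion of $g$ about $x$ into $\int K_p(x,y)g(y)dy$. The term of degree $i\ge1$ contributes $p^{-i}e_i(px)g^{(i)}(x)$, which vanishes for $i<r$. Stopping at degree $r-1$ gives
\[
|K_pg(x)-g(x)|\le Cp^{1-r}\int_{|y-x|\le A/p}|g^{(r)}(y)|\,dy,
\]
and hence \eqref{jack}. Stopping at degree $r$ gives \eqref{b1}. For \eqref{b2}, multiply the expansions \eqref{b1} for $f$ and $g$, and apply \eqref{a1} to the periodic function $e^2$ with $\omega=f^{(r)}g^{(r)}$. The last claim is \eqref{a1} for the periodic function $K(x,x)$, whose mean is $\int\phi^2=1$.
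\end{proof}

\begin{proof}[Proof of Lemma \ref{cov}]
Put $k_t(x)=K(x,x+t)-\bar K(t)$. This function has period one and mean zero in $x$, and it vanishes for $|t|>A$. It has uniformly bounded variation in $t$, and also in $x$ over a period. Define
\[
F_1=\int k_t^\star\,dt,\quad \omega_1=f^2,\qquad F_2=e^\star,\quad \omega_2=(f^{(r)})^2f .
\]

Since $\int K^2(x,y)dy=K(x,x)$, we have $F_1(0)=1-\|\bar K\|_2^2$. If this were zero, convolution with $\bar K$ would be a projection. Its Fourier transform would then be a continuous function with values in $\{0,1\}$, equal to one at the origin and tending to zero at infinity. This is impossible, so $a>0$.

If $\omega_2\equiv0$, then $f^{(r)}$ vanishes on the closure of $\{f>0\}$. It also vanishes on the interior of $\{f=0\}$, and hence everywhere. A density is not a polynomial, so $\|f^{(r)}\|_2>0$ and $b>0$.

The function $e$ has mean zero as well. Indeed, $e=K_1P-P$ for $P(x)=x^r/r!$, and orthonormality gives
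\[
0=\int e\phi=\int_0^1e(x)\sum_k\phi(x-k)\,dx=\int_0^1e .
\]
Thus each $F_i$ is a Lipschitz function of the form $\sum_{l\ge1}c_l\cos(2\pi ly)$, with summable $c_l\ge0$ that are not all zero. In particular $|F_i(y)|<F_i(0)$ outside a countable set. Put
\[
\rho_i(d)=\frac{\int F_i(xd)\,\omega_i(x)dx}{F_i(0)\int\omega_i},\qquad d\in\zz .
\]
For $d\ne0$ we have $|\rho_i(d)|<1$, and $|\rho_i(d)|\le C/|d|$ by \eqref{a1}. Hence $\sup_{d\ne0}|\rho_i(d)|<1$.

Now let $p,q\in\cP_n$ and $d=q-p$. By \eqref{kb} and the substitution $y=x+t/p$,
\begin{align*}
\ee U_n(K_p^\circ)U_n(K_q^\circ)&=2(1-1/n)\,\ee\bigl[\Pi K_p^\circ(X_1,X_2)\,\Pi K_q^\circ(X_1,X_2)\bigr]\\
&=2q\iint k_t(px)\,k_{qt/p}(qx)f(x)f(x+t/p)\,dt\,dx+O(1).
\end{align*}
Replacing $f(x+t/p)$ by $f(x)$ changes the double integral by $O(1/p)$. Replacing $k_{qt/p}$ by $k_t$ changes it by $O(|d|/p)$, by the argument for \eqref{bv} in the variable $t$. Applying \eqref{a2} for each $t$, we obtain
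\[
\ee U_n(K_p^\circ)U_n(K_q^\circ)=a^2q\,\rho_1(d)+O(1+|d|).
\]
Similarly, \eqref{b1}, \eqref{a2} and $\ee\beta_p(X)=-\|\beta_p\|_2^2=O(p^{-2r})$ give
\begin{align*}
4\,\ee L_n(\beta_p)L_n(\beta_q)&=4n(pq)^{-r}\Bigl(B\rho_2(d)\int\omega_2+O\bigl((1+|d|)/p\bigr)\Bigr)\\
&=b^2p_n^{2r+1}(pq)^{-r}\rho_2(d)+O(1+|d|).
\end{align*}
The case $d=0$ is \eqref{var}. Dividing by the standard deviations yields
\[
\ee Z_{n,i}(p)Z_{n,i}(q)=\rho_i(d)+O\bigl((1+|d|)/p_n\bigr),
\]
and \eqref{corr} follows from the properties of $\rho_i$.
\end{proof}

\end{document}
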